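# Learning Minimum-Phase Powertrains Costs No Time Headway in Adaptive Vehicular Platooning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive platooning protocols usually become string stable only asymptotically. While the vehicles are learning, each of them may amplify a disturbance. This work determines the infimal time headway at which a platoon can learn its powertrains and be string stable throughout, in the sense of linear peak bounds independent of its length. The powertrains are unknown, heterogeneous, linear and time invariant. Their impulse responses belong to a known compact subset of $L^1$ and are minimum phase apart from a dead time. No parametrization is assumed. Let $D$ be the largest dead time in the set. Below headway $D$, no protocol based on the motion of a vehicle and its predecessor succeeds, even with known powertrains. At every headway above $D$, an adaptive protocol using only the gap and the vehicle's own speed succeeds. It tolerates bounded disturbances of unknown size on all vehicles, while sensor noise enters with a factor logarithmic in the length. Without disturbances and noise, every vehicle that leaves equilibrium identifies its powertrain. The design uses small pulses that travel along the platoon faster than the traffic wave, so that vehicles learn before the wave arrives. The result is an existence theorem: its constants come from compactness, and saturation is not modeled.

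**Index Terms:** Longitudinal platooning, string stability, adaptive control, minimum time headway, unknown delay, online experiment design.

## I. Introduction

A platoon saves road space when its time headway is short. It can be made long when it is string stable, meaning that perturbations obey bounds independent of the number of vehicles [1], [2]. Both properties depend on the powertrains, whose lag, gain and delay are seldom known. Adaptation removes this uncertainty, but only with time, and every vehicle must learn for itself. A disturbance moving along the platoon therefore keeps meeting vehicles that have not yet learned. We ask how much extra headway this requires.

### A. Related work on adaptive longitudinal platooning

Model Reference Adaptive Control (MRAC) makes each vehicle converge to a string stable reference [3]. Our starting point is the work of Wen, Baldi, Wang, Yu and Liu [4] (see also [5]), which adds correct estimation of a first-order powertrain time constant under finite excitation. Its string stability guarantee is asymptotic, and Section IV shows that its transient gain can be exponential in the platoon length. Set-theoretic MRAC [6] ensures collision avoidance at all times, but also obtains string stability asymptotically. Funnel control gives model-free practical string stability for second-order vehicles without actuation delay [7]. Under input constraints, it gives link-wise bounds with an offset that accumulates along the platoon [8].

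Delay prevents the use of high gain against uncertainty. For a known pure delay, predictor feedback gives string stability at headways above the delay [9]. For an unknown pure delay of at most $D$, the standard linear law without communication has threshold $2D$ under the pairwise $H_\infty$ criterion [10]. Delay-adaptive control provides identification and safety when the remaining dynamics are known [11]. We are not aware of a length-independent guarantee covering the learning transient of powertrains with unknown delay and unknown dynamics.

### B. Related work on adaptive control with relaxed excitation

Composite adaptation replaces persistent excitation by finite excitation [12], [4]. Online experiment design instead creates the excitation: at each step it avoids the few inputs that would not increase a data rank [13], [14]. These results concern finite-dimensional models. Lemma 2 below applies the idea of avoiding a few uninformative inputs to convolution systems of arbitrary order, under arbitrary bounded feedback.

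Other ingredients of our design also have precedents. Probing in proportion to the current signals appears in [15]. Gain bounds for control based on a best-fitting model in a compact set appear in [16]. Our correction loop has the internal model structure of [17]. A finite gain for each vehicle does not solve the platooning problem, however, because the gains multiply along the string.

### C. Contribution of this study

We consider any $L^1$-compact family of linear time-invariant powertrains that are minimum phase apart from a dead time.

1. With respect to [3]–[6], we obtain length-independent peak bounds from the initial time, without communication or acceleration measurements. Sensor noise costs a logarithmic factor. The whole impulse response is estimated, and no excitation is assumed.
2. With respect to [9], [10], we determine the infimal headway for such bounds over all causal protocols based on the motion of a vehicle and its predecessor. It equals the largest dead time, whether or not the powertrains are known.
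3. With respect to [12]–[14], we show that one pulse of suitable amplitude is informative for an entire compact family of convolution systems, whatever bounded input follows it.

Section II formulates the problem. Section III contains the lower bound, the protocol and its analysis. Section IV gives a numerical illustration, and Section V concludes.

*Notations:* Signals and kernels vanish for $t<0$ unless stated otherwise. $L^1$ is the space of such integrable functions, with norm $\|\cdot\|_1$. We write $\|f\|_I=\sup_I|f|$, which is zero for empty $I$, and $\|f\|$ for the supremum over all times. Convolution is $*$, its unit is $\mathbf I$, and $Jf(t)=\int_0^tf$. The onset $\theta(f)$ is the infimum of the essential support of $f$, with $\theta(0)=\infty$.

## II. Control Problem Statement

The leader, indexed by $0$, has an arbitrary bounded acceleration $a_0$. The followers $i=1,\dots,N$ obey
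$$
\dot s_i=v_i,\qquad \dot v_i=a_i,\qquad a_i=p_i*u_i+w_i. \tag{1}
$$
Here $u_i$ is the control input and $p_i$ is the unknown powertrain impulse response. The bounded signal $w_i$ collects disturbances and the free response of the powertrain.

**Assumption 1.** All $p_i$ belong to a known nonempty compact set $\mathcal P\subset L^1$. The Laplace transform of each $p\in\mathcal P$ has no zero in $\operatorname{Re}s\ge0$.

Let $D=\sup_{p\in\mathcal P}\theta(p)$. This is finite, because $0\notin\mathcal P$ and compact subsets of $L^1$ have uniformly small tails. An example is the family with transfer functions
$$
\frac{\mu\,e^{-\varphi s}}{\tau s+1},\qquad |\mu|\in[\mu_1,\mu_2],\quad \tau\in[\tau_1,\tau_2],\quad \varphi\in[0,D], \tag{2}
$$
where $\mu_1,\tau_1>0$. The model of [4] has $\mu=1$ and $\varphi=0$. Assumption 1 also allows unknown and unbounded order.

For a time headway $h>0$, define
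$$
d_i=s_{i-1}-s_i,\quad e_i=d_i-hv_i,\quad \nu_i=v_{i-1}-v_i,\quad x_i=[e_i\ \nu_i\ a_i]^\top. \tag{3}
$$
Vehicle $i$ measures $d_i+\xi_i^d$ and $v_i+\xi_i^v$, with bounded noises $\xi^d_i,\xi^v_i$. It knows no bound on the noises, the disturbances or $a_0$.

### A. The Reference Layer

Suppose $h>D$ and put $\delta=(h-D)/3$. Fix a probability density $b$ that is positive exactly on $(0,\delta)$, is symmetric about $\delta/2$, and has $\sqrt b\in C^\infty(\mathbb R)$. Set
$$
g_1(t)=b(t-h+\delta),\qquad g=b*g_1 .
$$
Then $g$ is a probability density with mean $h$ and support $[h-\delta,h+\delta]$, where $h-\delta=D+2\delta$. The reference platoon is
$$
\bar a_0=a_0,\qquad \bar a_i=g*\bar a_{i-1}. \tag{4}
$$
It is a smoothed form of Newell's car-following rule [18], and it satisfies $\|\bar a_i\|\le\|a_0\|$.

### B. Control Problem

We measure the initial errors, disturbances and noises by
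$$
\omega=\max_i\big(|e_i(0)|+|\nu_i(0)|+\|w_i\|\big)+(1+\ln N)\max_i\big(\|\xi_i^d\|+\|\xi_i^v\|\big). \tag{5}
$$

**Definition 1.** A protocol is *uniformly string stable* if there is a constant $\Gamma$ such that
$$
\max_{1\le i\le N}\big(\|x_i\|+\|u_i\|\big)\le\Gamma\,(\|a_0\|+\omega) \tag{6}
$$
for all $N$, all $p_1,\dots,p_N\in\mathcal P$, all initial conditions and all bounded exogenous signals.

With exact sensors, this is disturbance string stability [2] with linear gains. It bounds the amplification along the whole platoon. It does not require each individual link to have gain at most one.

**Control Problem:** Determine the infimal $h$ at which a causal protocol is uniformly string stable. Above that value, obtain also asymptotic regulation and correct estimation, without an excitation assumption. $\diamond$

We use two classical results.

* **Titchmarsh's theorem** [19]. If $f_1,f_2$ are locally integrable and vanish for $t<0$, then $\theta(f_1*f_2)=\theta(f_1)+\theta(f_2)$.
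* **Nyman's theorem** [20]. If $f\in L^1$, $\theta(f)=0$, and the Laplace transform of $f$ has no zero in $\operatorname{Re}s\ge0$, then $f*L^1$ is dense in $L^1$.

## III. Adaptive Platooning Near the Minimum Headway

### A. A Lower Bound on the Headway

**Theorem 1.** *Let $h<D$. No protocol in which $u_i$ depends causally on the motion of vehicles $i-1$ and $i$ alone is uniformly string stable. This remains true with known powertrains, exact measurements including accelerations, and laws depending on $i$ and $N$.*

*Proof.* Give every follower the same $p\in\mathcal P$ with $\theta:=\theta(p)>h$, and take $\omega=0$. Suppose (6) holds. Applying it with $a_0=0$ shows that each law outputs zero as long as it observes the equilibrium motion.

Now let $a_0=1$ for $t\ge0$. We claim that $a_i=0$ on $[0,i\theta]$. This is clear for $i=1$. If it holds for $i-1$, then proceeding in steps of length $\theta$ shows that $u_i=0$ on $[0,(i-1)\theta)$. The claim for $i$ follows.

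Let $\tilde s_i$ be the deviation of $s_i$ from the equilibrium motion. By (3),
$$
h\dot{\tilde s}_i+\tilde s_i=\tilde s_{i-1}-e_i,\qquad \tilde s_i(0)=0,\qquad \tilde s_0(t)=t^2/2 .
$$
Hence $\tilde s_i=H*(\tilde s_{i-1}-e_i)$, where $H(t)=e^{-t/h}/h$ is a probability density with mean $h$. Jensen's inequality and $\|e_i\|\le\Gamma$ give
$$
0=\tilde s_N(N\theta)\ge\tfrac12N^2(\theta-h)^2-N\Gamma .
$$
This is false for large $N$. $\blacksquare$

### B. Pulse-Based Design

From now on $h>D$. The first ingredient is an approximate inverse that depends continuously on the powertrain and leaves $2\delta$ units of time to spare.

**Lemma 1.** *For every $\varepsilon>0$ there are $S\ge h+2\delta$ and a continuous map $p\mapsto f_p$ from $\mathcal P$ to $L^1$ such that $f_p$ is supported in $[2\delta,S]$ and $\|p*f_p-g_1\|_1\le\varepsilon$.*

*Proof.* Fix $p$. The function $g_1$ vanishes before $\theta(p)+2\delta$. Nyman's theorem, applied to $p(\cdot+\theta(p))$, therefore gives a real $f$ with compact support in $[2\delta,\infty)$ and $\|p*f-g_1\|_1<\varepsilon$. The same $f$ works in a neighborhood of $p$. Take a finite subcover of $\mathcal P$ and combine the corresponding kernels with a continuous partition of unity. Convexity of the norm preserves the inequality. $\blacksquare$

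The second ingredient provides excitation. A small test signal can be masked by the much larger feedback input around it. The next lemma shows that choosing one scalar amplitude prevents this for all models at once. Its inputs need not vanish for $t<0$, and equalities between them hold almost everywhere.

**Lemma 2 (Informative pulse).** *Let $\mathcal D\subset L^1$ be compact. There are numbers $R_1,R_2,\dots\ge1$ such that every measurable $u^0:(-\infty,\delta)\to\mathbb R$ admits an amplitude $\sigma\in[0,1]$ with the following property. For every $n\ge1$, if*

* *$|u|\le n$ on $\mathbb R$ and $u=u^0+\sigma 1_{[0,\delta)}$ on $[-R_n,\delta)$,*
* *$\Delta\in\mathcal D$, $\vartheta\in[0,n]$ and $\int_0^\vartheta|\Delta|\ge1/n$,*

*then*
$$
\|\Delta*u\|_{[-R_n,\vartheta]}\ge 1/R_n. \tag{7}
$$

*Proof.* Call $\sigma\in[0,1]$ *$(n,R)$-bad* for $u^0$ if some triple $(u,\Delta,\vartheta)$ violates this implication with $R$ in place of $R_n$. We claim that, for each $n$, there is an integer $R$ such that any two $(n,R)$-bad amplitudes for the same $u^0$ differ by at most $2^{-n-2}$.

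Suppose not. For each $R=1,2,\dots$ there are then two bad amplitudes $\sigma_R^1,\sigma_R^2$ for a common $u_R^0$, more than $2^{-n-2}$ apart. Let $(u_R^j,\Delta_R^j,\vartheta_R^j)$, $j=1,2$, be the violating triples. Pass to a subsequence along which the scalars converge, $\Delta_R^j\to\Delta^j$ in $L^1$, and $u_R^j\to u^j$ weak-$*$ in $L^\infty(\mathbb R)$. The convolutions converge pointwise, so
$$
\Delta^j*u^j=0\quad\text{on }(-\infty,\vartheta^j).
$$
Moreover $\int_0^{\vartheta^j}|\Delta^j|\ge1/n$, so $\theta(\Delta^j)<\vartheta^j$.

The difference $u^1-u^2$ vanishes for $t<0$ and equals $\sigma^1-\sigma^2\ne0$ on $(0,\delta)$. By Titchmarsh's theorem, the function
$$
\Delta^1*\Delta^2*(u^1-u^2)=\Delta^2*(\Delta^1*u^1)-\Delta^1*(\Delta^2*u^2)
$$
has onset $\theta(\Delta^1)+\theta(\Delta^2)$. But the right side vanishes up to the strictly later time
$$
\min\{\vartheta^1+\theta(\Delta^2),\ \vartheta^2+\theta(\Delta^1)\}.
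$$
This contradiction proves the claim.

Let $R_n$ be given by the claim. For any $u^0$, the $(n,R_n)$-bad amplitudes lie in an open interval of length $2^{-n-1}$. These lengths sum to $1/2$, so some $\sigma\in[0,1]$ avoids all the intervals. $\blacksquare$

We apply Lemma 2 to the compact set
$$
\mathcal D=\{b*p:\ p\in\mathcal P\}\cup\{b*(p-p'):\ p,p'\in\mathcal P\}.
$$
Finally, fix a smooth $\rho$ supported in $[0,\delta]$ such that
$$
Q=\mathbf I-g*\rho
$$
has vanishing moments of orders $0,1,2,3$. This is possible because the first four moments of $g*\rho$ are an invertible triangular function of those of $\rho$.

We can now state the protocol. It is the same for all vehicles, so we omit the index $i$. Its parameters are the accuracy $\varepsilon$ in Lemma 1, a pulse size $\eta\in(0,1]$ and a window length $W$.

*1) Filters.* Let $V$ be the speed measured at $t=0$. For $t\ge0$ put $y=v+\xi^v-V$ and $z=d+\xi^d-hV$. The filtered accelerations of the vehicle and its predecessor are
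$$
\alpha=b'*y,\qquad \beta=b''*z+b'*y. \tag{8}
$$
Define the command $c$, the intended acceleration $r$ and the activity $\lambda$ by
$$
c=\beta-\rho*(\alpha-g*c),\qquad r=g_1*c,\qquad \lambda=|\beta|+|c|. \tag{9}
$$

*2) Estimator.* At time $k\delta$, $k=0,1,\dots$, choose
$$
\hat p\in\operatorname*{arg\,min}_{p\in\mathcal P}\|\alpha-b*p*u\|_{[k\delta-W,\,k\delta]}. \tag{10}
$$
Among the minimizers, take one that minimizes the same residual over $[0,k\delta]$. Both minima exist by compactness. We write $\hat p[t]$ for the estimate in use at time $t$.

*3) Control law.* For $t\in[k\delta,(k+1)\delta)$, apply
$$
u(t)=(f_{\hat p}*c)(t)+\sigma_k\eta Y_k,\qquad Y_k=\|\lambda\|_{[(k-1)\delta,\,k\delta]}. \tag{11}
$$
The first term is known on this whole interval at time $k\delta$, since $f_{\hat p}$ vanishes before $2\delta$. Let $u^{\rm plan}$ be the past input continued by this first term. If $Y_k>0$, take for $\sigma_k$ an amplitude given by Lemma 2 for
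$$
u^0(t)=u^{\rm plan}(k\delta+t)/(\eta Y_k).
$$
If $Y_k=0$, take $\sigma_k=0$.

Equation (9) determines $c$ recursively, because $g$ vanishes before $2\delta$. The input on each sampling interval is determined by earlier data. Once the selections are fixed, the closed loop therefore has a unique, locally bounded solution for all time.

**Theorem 2.** *Let Assumption 1 hold, let $h>D$, and let $\varepsilon_0>0$. There are parameters $\varepsilon,\eta,W$ and constants $\Gamma,i_0$, depending only on $\mathcal P,h,\varepsilon_0$, for which the protocol (8)–(11) has the following properties. They hold for every $N$, all $p_i\in\mathcal P$, all initial conditions and all bounded exogenous signals.*

1. *(String stability.) The bound (6) holds.*
2. *(Tracking during learning.) For $i\ge i_0$,*
$$
\|a_i-\bar a_i\|\le\varepsilon_0\|a_0\|+\Gamma\omega. \tag{12}
$$
*In particular, $\|a_i\|\le(1+\varepsilon_0)\|a_0\|+\Gamma\omega$.*
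3. *(Regulation.) If $a_0$ and all disturbances and noises tend to zero, then every $x_i$ and $u_i$ tends to zero.*
4. *(Estimation with disturbances.) For $i\ge i_0$ and every $t\ge0$,*
$$
\|\hat p_i[t]-p_i\|_1\le\varepsilon_0\qquad\text{or}\qquad |u_i(t)|\le\varepsilon_0\|a_0\|+\Gamma\omega .
$$
5. *(Correct estimation.) For any $i$, suppose $w_i=\xi_i^d=\xi_i^v=0$ and $x_i\not\equiv0$. Then $\theta(u_i)<\infty$, the estimate $\hat p_i[k\delta]$ equals $p_i$ almost everywhere on $[0,k\delta-\theta(u_i)]$, and $\hat p_i[t]\to p_i$ in $L^1$. For the family (2), all three parameters are recovered in finite time.*

Theorems 1 and 2 show that the infimal headway is $D$, with or without knowledge of the powertrains.

### C. Stability Analysis

We use three kinds of constants, whose values may change from line to line.

* $C$ depends only on $\mathcal P$, $h$ and the fixed kernels $b,\rho$.
* $C_\varepsilon$ may also depend on $\varepsilon$ and the map of Lemma 1, but **not on $\eta$ or $W$**.
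* $\Gamma$ may depend on all design parameters.

None depends on $N$, the choice of the $p_i$, the data or the time horizon. Fix a horizon $T$ that is a multiple of $\delta$. Until we let $T\to\infty$, signal norms are taken on $[0,T)$. Define the finite quantities
$$
M_i=\|m_i\|,\quad\text{where } m_i=a_i-r_i,\qquad\qquad \Lambda=\max_{i\le N}\|\lambda_i\| .
$$
We first show that the execution errors $m_i$ do not accumulate along the platoon.

**Lemma 3.** *For every $i$,*
$$
\|a_i-\bar a_i\|\le C\sum_{j=1}^i\frac{M_j}{(1+i-j)^2}+C\omega, \tag{13}
$$
$$
\|x_i\|+\|\lambda_i\|\le C\big(\|a_{i-1}\|+M_i+\omega\big). \tag{14}
$$

*Proof.* For $t\ge0$ put $\tilde\xi_i^v=\xi_i^v-\xi_i^v(0)$ and $\tilde\xi_i^d=\xi_i^d-h\xi_i^v(0)$. Then
$$
y_i=Ja_i+\tilde\xi_i^v,\qquad z_i=J^2(a_{i-1}-a_i)+\nu_i(0)t+e_i(0)+\tilde\xi_i^d .
$$
Substitution in (8) and (9) gives
$$
\begin{aligned}
\alpha_i&=b*a_i+b'*\tilde\xi_i^v,\\
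\beta_i&=b*a_{i-1}+\nu_i(0)b+e_i(0)b'+b''*\tilde\xi_i^d+b'*\tilde\xi_i^v,\\
c_i&=\beta_i-\rho*b*m_i-\rho*b'*\tilde\xi_i^v .
\end{aligned} \tag{15}
$$
The kernel $\gamma=J(g-g*\rho)$ is smooth and compactly supported, with $\int\gamma=-h$. Set
$$
F_i=\nu_i(0)g+e_i(0)g',\qquad \psi_i=g*\tilde\xi_i^d+\gamma*\tilde\xi_i^v .
$$
Since $a_i=g_1*c_i+m_i$, we obtain
$$
a_i=g*a_{i-1}+Q*m_i+F_i+\psi_i'' . \tag{16}
$$
Consequently,
$$
a_i-\bar a_i=\sum_{j=1}^ig^{*(i-j)}*\big(Q*m_j+F_j+\psi_j''\big).
$$

To bound this sum we use
$$
\big\|(g^{*k})^{(l)}\big\|_1\le Ck^{-l/2},\qquad k\ge1,\quad 1\le l\le4. \tag{17}
$$
It follows from the standard Fisher information argument [21], which we recall. Let $X_1,\dots,X_n$ be independent with density $b$. The variables $(b'/b)(X_j)$ have mean zero and finite variance $4\int((\sqrt b)')^2$. The conditional expectation of their average, given $\sum X_j$, is $(b^{*n})'/b^{*n}$ evaluated at that sum. Hence $\|(b^{*n})'\|_1\le Cn^{-1/2}$. Now $g^{*k}$ is a translate of $b^{*2k}$. For $k\ge2$, split its factors into $l$ nearly equal blocks and differentiate each block once. This proves (17), the case $k=1$ being immediate from smoothness.

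By the moment conditions, $JQ,\dots,J^4Q$ are bounded and compactly supported. Thus $g^{*k}*Q=(g^{*k})^{(4)}*J^4Q$ has total variation at most $C(1+k)^{-2}$. This gives the first term of (13). By (17) with $l=2$, the noise terms are bounded by a harmonic sum, which accounts for the logarithm in (5). Finally, all $F_j$ are bounded by $C\omega$ and supported in one interval of length $2\delta$. A random walk with step density $g$ visits any interval of that length at most twice. Hence $\sum_j|g^{*(i-j)}*F_j|\le C\omega$ pointwise, and (13) follows.

For $t\ge0$ let $G_1=1-Jg$ and $G_2=JG_1-hJg$. Both have compact support, since $g$ has mass $1$ and mean $h$. Integrating $\dot\nu_i=a_{i-1}-a_i$ and $\dot e_i=\nu_i-ha_i$ with the help of (16) gives
$$
\begin{aligned}
\nu_i&=G_1*a_{i-1}-JQ*m_i+\nu_i(0)G_1-e_i(0)g-\psi_i',\\
e_i&=G_2*a_{i-1}-(J^2Q+hJQ)*m_i+\nu_i(0)G_2+e_i(0)G_2'-\psi_i-h\psi_i' .
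\end{aligned} \tag{18}
$$
Equations (15), (16) and (18) imply (14). $\blacksquare$

It remains to show that the errors $m_i$ are small relative to $\Lambda$. From (11),
$$
|u_j(t)|\le C_\varepsilon\|\lambda_j\|_{[t-S,\,t-2\delta]}+\eta\Lambda,\qquad \|u_j\|\le C_\varepsilon\Lambda . \tag{19}
$$
From (1) and (15),
$$
\|\alpha_j-b*p_j*u_j\|\le C\omega,\quad \|\beta_{j+1}-b*p_j*u_j\|\le C\omega,\quad \|\beta_1\|\le\|a_0\|+C\omega. \tag{20}
$$
By uniform continuity, choose $\varepsilon_1\in(0,\varepsilon]$ such that $\|p-p'\|_1\le\varepsilon_1$ implies $\|f_p-f_{p'}\|_1\le\varepsilon$.

The next lemma is the core of the analysis: except near the leader, a vehicle with a poor estimate is nearly inactive. The reason is that a pulse answers a signal within time $\delta$, whereas the main term of (11) waits at least $2\delta$. The pulses thus gain $\delta$ at every vehicle.

**Lemma 4.** *For each $\varepsilon$ there are an integer $K$ and constants $\eta_0>0$, $C_\varepsilon$ with the following property. For every $\eta\in(0,\eta_0]$ there are $W$ and $\kappa>0$ such that, if $\omega\le\kappa\Lambda$, $0\le t<T$ and $\|\hat p_i[t]-p_i\|_1>\varepsilon_1$, then*
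$$
\|\lambda_i\|_{[t-S,t]}\le C_\varepsilon\big(\eta\Lambda+1_{\{i\le K\}}\|a_0\|\big). \tag{21}
$$

*Proof.* We may assume $\Lambda>0$. Consider the kernels $b*p$, together with the kernels $b*(p-p')$ for which $\|p-p'\|_1\ge\varepsilon_1$. They form a compact set, which does not contain zero by Titchmarsh's theorem. Hence there are $T_1$ and $\eta_0\in(0,1]$ such that each of them satisfies $\int_0^{T_1}|\Delta|\ge\eta_0$. Put
$$
K=\lceil T_1/\delta\rceil+2 .
$$
Given $\eta\le\eta_0$, choose $\vartheta_j\in[0,T_1]$ and $R\ge T_1$ such that
$$
\int_0^{\vartheta_j}|b*p_j|=\eta,\qquad \sup_{p\in\mathcal P}\int_R^\infty|b*p|\le\eta .
$$
For the given $i$ and $t$, define
$$
t_i=t-T_1-2\delta,\qquad t_j=t_{j+1}-\vartheta_j-\delta\quad(1\le j<i),\qquad W_0=S+K(R+2S).
$$

*Step 1: activity produces an informative pulse.* For every $\zeta>0$ there are $\zeta'>0$ and $B$, depending only on $\zeta,\mathcal P,h,\varepsilon,\eta$, with the following property. Let $\Delta\in\mathcal D$ and $\vartheta\in[0,T_1]$ satisfy $\int_0^\vartheta|\Delta|\ge\eta$, and let $t'+\delta+\vartheta\le t$. Then
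$$
\lambda_j(t')\ge\zeta\Lambda\quad\Longrightarrow\quad\|\Delta*u_j\|_{[t'-B,\ t'+\delta+\vartheta]}\ge\zeta'\Lambda . \tag{22}
$$
Indeed, for $k=\lceil t'/\delta\rceil$, vehicle $j$ has $Y_k\ge\zeta\Lambda$, and $(k+1)\delta\le T$. Set $u_j$ to zero from time $T$ on, shift it by $k\delta$, and divide it by $\eta Y_k$. By (19), the result is bounded by $C_\varepsilon/(\eta\zeta)$. Apply Lemma 2 with
$$
n\ge\max\{C_\varepsilon/(\eta\zeta),\ T_1,\ 1/\eta\}.
$$
This gives (22) with $B=R_n$ and $\zeta'=\eta\zeta/R_n$.

*Step 2: a poor estimate excludes earlier activity upstream.* We claim that, for suitable $W$ and $\kappa$,
$$
\|\lambda_j\|_{[t-W_0,\,t_j]}\le\eta\Lambda\qquad\text{for }\max\{1,i-K\}\le j\le i. \tag{23}
$$
Suppose this fails for some $j$. If $j<i$, use (22) with $\zeta=\eta$, $\Delta=b*p_j$ and $\vartheta=\vartheta_j$. For small $\kappa$, (20) then gives $\lambda_{j+1}\ge\zeta'\Lambda/2$ at some time in $[t-W_0-B,\,t_{j+1}]$. Repeat this argument until vehicle $i$ is reached, which takes at most $K$ steps. We find
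$$
\lambda_i(t')\ge\zeta_1\Lambda\quad\text{for some }t'\in[t-W_1,t_i].
$$
Now use (22) with $\Delta=b*(\hat p_i[t]-p_i)$ and $\vartheta=T_1$. It gives
$$
\|\Delta*u_i\|_{[t-W_2,\,t-\delta]}\ge\zeta_2\Lambda .
$$
Taking the worst case over the number of steps, we can choose $\zeta_1,\zeta_2>0$ and $W_1,W_2$ depending only on $\mathcal P,h,\varepsilon,\eta$.

Set $W=W_2$. The last update of the estimator occurred in $(t-\delta,t]$, so its window contains $[t-W_2,t-\delta]$. On that window, $p_i$ has residual at most $C\omega$ by (20). The same is then true of the minimizer $\hat p_i[t]$. Subtracting the two residuals yields
$$
\zeta_2\Lambda\le2C\omega\le2C\kappa\Lambda .
$$
This is false for small $\kappa$, which proves (23). We also require $\kappa\le\eta$.

*Step 3: the activity cannot grow much in the remaining time.* Let $t'\le t$ and $j\ge2$. Split the kernel $b*p_{j-1}$ at $\vartheta_{j-1}$ and at $R$. The first and last pieces each have norm at most $\eta$. By (19) and (20),
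$$
|\beta_j(t')|\le C_\varepsilon\Big(\|\lambda_{j-1}\|_{[t'-R-S,\ t'-\vartheta_{j-1}-2\delta]}+\eta\Lambda\Big).
$$
Splitting $b*p_j$ at $R$ gives, for every $j\ge1$,
$$
|\alpha_j(t')|\le C_\varepsilon\Big(\|\lambda_j\|_{[t'-R-S,\ t'-2\delta]}+\eta\Lambda\Big).
$$
In (9), the kernel $\rho$ is supported in $[0,\delta]$ and $\rho*g$ in $[2\delta,S]$. Thus there is $A\ge1$, independent of $\eta$ and $W$, such that
$$
\lambda_j(t')\le A\max\Big\{\|\lambda_j\|_{[t'-R-2S,\ t'-2\delta]},\ \|\lambda_{j-1}\|_{[t'-R-2S,\ t'-\vartheta_{j-1}-2\delta]},\ \eta\Lambda\Big\}. \tag{24}
$$
For $j=1$, the second entry is replaced by $\|a_0\|$.

For $q=0,\dots,K$, let $H_q$ be the supremum of $\lambda_j(t')$ over
$$
\max\{1,i-K+q\}\le j\le i,\qquad t-W_0+q(R+2S)\le t'\le\min\{t,\ t_j+q\delta\}.
$$
By (23), $H_0\le\eta\Lambda$. If $t'\le t_j+q\delta$, then
$$
t'-2\delta\le t_j+(q-1)\delta,\qquad t'-\vartheta_{j-1}-2\delta\le t_{j-1}+(q-1)\delta .
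$$
Also, for $q\ge1$, the index $j=1$ occurs only if $i\le K$. Hence (24) gives
$$
H_q\le A\max\{H_{q-1},\ \eta\Lambda,\ 1_{\{i\le K\}}\|a_0\|\}.
$$
Since $t_i+K\delta\ge t$, we have $H_K=\|\lambda_i\|_{[t-S,t]}$. This proves (21) with the constant $A^K$, which does not depend on $\eta$ or $W$. $\blacksquare$

*Proof of Theorem 2.* We choose $\varepsilon$ first, then $\eta$, and finally $W$ and $\kappa$ from Lemma 4.

*Item 1.* By (1) and (9),
$$
m_i=(p_i*f_{p_i}-g_1)*c_i+p_i*(u_i-f_{p_i}*c_i)+w_i . \tag{25}
$$
The first term is bounded by $\varepsilon\|\lambda_i\|$. For the second, (11) gives
$$
|u_i(t)-(f_{p_i}*c_i)(t)|\le\|f_{\hat p_i[t]}-f_{p_i}\|_1\,\|\lambda_i\|_{[t-S,t]}+\eta\Lambda .
$$
If $\omega>\kappa\Lambda$, the right side is at most $\Gamma\omega$. Otherwise, at each $t$, either the first factor is at most $\varepsilon$, or Lemma 4 bounds the second factor. In all cases,
$$
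M_i\le C\varepsilon\|\lambda_i\|+C_\varepsilon\big(\eta\Lambda+1_{\{i\le K\}}\|a_0\|\big)+\Gamma\omega . \tag{26}
$$
Lemma 3 gives $\Lambda\le C(\|a_0\|+\max_iM_i+\omega)$. Therefore
$$
\Lambda\le(C\varepsilon+C_\varepsilon\eta)\Lambda+C_\varepsilon\|a_0\|+\Gamma\omega .
$$
Choose $\varepsilon$, and then $\eta$, so that $C\varepsilon+C_\varepsilon\eta\le1/2$. Since $\Lambda$ is finite,
$$
\Lambda+\max_iM_i\le C_\varepsilon\|a_0\|+\Gamma\omega . \tag{27}
$$
Together with (13), (14) and (19), this proves (6) on $[0,T)$. The constants do not depend on $T$, so we may let $T\to\infty$.

*Item 2.* The coefficient of $\|a_0\|$ in (27) does not depend on $\eta$. We may therefore decrease $\eta$ until
$$
C_\varepsilon\eta\le\varepsilon,\qquad C_\varepsilon\eta\Lambda\le\varepsilon\|a_0\|+\Gamma\omega \tag{28}
$$
for each of the finitely many constants $C_\varepsilon$ used in this proof. For $j>K$, insert (14) into (26) and absorb $C\varepsilon M_j$ on the left. This gives
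$$
M_j\le C\varepsilon\big(\|a_{j-1}-\bar a_{j-1}\|+\|a_0\|\big)+\Gamma\omega .
$$
Let $Z_l=\max_{l\le i\le N}\|a_i-\bar a_i\|$, with $Z_l=0$ for $l>N$. For $l\ge K$, split the sum (13) at $j=l$. Use (27) for $j\le l$ and the last inequality for $j>l$. For every integer $L\ge1$,
$$
Z_{l+L}\le C\varepsilon Z_l+(C\varepsilon+C_\varepsilon/L)\|a_0\|+\Gamma\omega .
$$
With $C\varepsilon\le1/2$ and $L\ge C_\varepsilon/\varepsilon$, iteration gives
$$
Z_{K+qL}\le(2^{-q}C_\varepsilon+C\varepsilon)\|a_0\|+\Gamma\omega .
$$
If $\varepsilon\le\varepsilon_0$ was chosen small enough, a large $q$ yields (12) with $i_0=K+qL>K$.

*Item 3.* We argue by induction on $i$, assuming $a_{i-1}\to0$. By (15),
$$
\beta_i\to0,\qquad \alpha_i-b*p_i*u_i\to0 .
$$
Let $\lambda^\infty=\limsup_{t\to\infty}\lambda_i(t)$, which is finite by (27). Suppose it is positive, and put $\Lambda'=2\lambda^\infty$. Choose $t_*$ such that $\lambda_i\le\Lambda'$ on $[t_*-S,\infty)$, and let $\tilde u=u_i1_{[t_*,\infty)}$. Then $\|\tilde u\|\le C_\varepsilon\Lambda'$. Since $\mathcal D$ has uniformly small tails,
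$$
\sup_{\Delta\in\mathcal D}|(\Delta*(u_i-\tilde u))(t)|\to0 .
$$

Consider the proof of Lemma 4 for a single follower. Apart from the global bound on the input, it uses (9)–(11), (19) and (20) only on an interval of fixed length around $t$. In particular, Lemma 2 prescribes the input only on $[-R_n,\delta)$. For all large $t$, that proof therefore applies to vehicle $i$, regarded as the first follower. We replace $u_i,\Lambda$ by $\tilde u,\Lambda'$, and we replace $\omega,\|a_0\|$ by arbitrarily small numbers, as the three limits above allow.

With (25) and (28), this gives
$$
\limsup_{t\to\infty}|m_i(t)|\le(C\varepsilon+C_\varepsilon\eta)\Lambda'\le C\varepsilon\lambda^\infty .
$$
But (15) gives $\lambda^\infty\le C\limsup|m_i|$. For small $\varepsilon$ these inequalities contradict $\lambda^\infty>0$.

Hence $\lambda_i\to0$, and so $u_i\to0$ and $m_i\to0$. The constant offsets in $\tilde\xi_i^d$ and $\tilde\xi_i^v$ eventually cancel in $\psi_i$, because $\int g=1$ and $\int\gamma=-h$. Thus $\psi_i,\psi_i',\psi_i''\to0$. Equations (16) and (18) now give $x_i\to0$, which completes the induction.

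*Item 4.* Suppose $i\ge i_0$ and $\|\hat p_i[t]-p_i\|_1>\varepsilon_0\ge\varepsilon_1$. Take a horizon $T>t$. If $\omega>\kappa\Lambda$, then $|u_i(t)|\le\Gamma\omega$ by (19). Otherwise, (19) and (21) give $|u_i(t)|\le C_\varepsilon\eta\Lambda$, and (28) applies.

*Item 5.* Suppose first that $u_i=0$ almost everywhere. Lemma 2 with $\Delta=b*p_i$ then forces every $Y_k$ of vehicle $i$ to vanish, so $\beta_i=0$. Also $a_i=0$ and $y_i=0$. Hence $b''*z_i=0$, and Titchmarsh's theorem gives $z_i=0$. This means $x_i\equiv0$, contrary to the hypothesis. Thus $\theta(u_i)<\infty$.

The true model has zero residual at all times. By the tie-breaking rule in (10),
$$
b*(\hat p_i[k\delta]-p_i)*u_i=0\quad\text{on }[0,k\delta].
$$
Since $\theta(b)=0$, Titchmarsh's theorem gives $\theta(\hat p_i[k\delta]-p_i)\ge k\delta-\theta(u_i)$. Convergence in $L^1$ follows from the uniformly small tails of $\mathcal P$. Finally, two impulse responses in (2) that agree on an interval $[0,\vartheta]$ with $\vartheta>D$ have the same parameters. $\blacksquare$

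**Remark 1 (The first vehicles).** The restriction $i\ge i_0$ in (12) cannot be removed in general. Suppose $\mathcal P$ contains $p$ and $2p$ with $\theta(p)=D$, and let $D<h\le2D$. Take $a_0=1$ and $\omega=0$. Any causal law that does not know the powertrain applies the same $u_1$ on $[0,D]$ in both cases. The two values of $a_1(h)$ therefore differ by a factor of two. Since $\bar a_1(h)=1/2$, one of the two tracking errors is at least $1/6$.

### D. Comparison with Existing Adaptive Schemes

*1) Gradient and composite MRAC.* Their updates are quadratic in the signals. A weak disturbance therefore meets the initial estimates almost unchanged. The estimator (10) is invariant under scaling of the data, so it learns from a weak signal whenever that signal is large enough relative to the perturbations.

*2) Finite excitation.* Such conditions guarantee that learning eventually succeeds. Our bound on a long platoon rests on learning that occurs before the large signal arrives. Lemma 4 provides this ordering. The pulses vanish at undisturbed equilibrium, so (6) has no additive offset.

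*3) Fixed linear designs.* The threshold $2D$ of [10] concerns a different criterion, a pure delay model and a fixed controller structure, so Theorem 2 does not conflict with it. Under Definition 1, uncertainty in gain, sign, lag or order affects $\Gamma$ and $i_0$, but not the infimal headway.

## IV. Numerical Illustration

We show by direct calculation that the asymptotic guarantees of [4] do not imply (6). Take its published parameters $h=0.72$, $\theta_1=\theta_2=1$ and $\tau_{\bar f}=0.5$. Its closed loop is then
$$
\dot a_i=\frac{\hat\tau_i}{\tau_i}\Big(2e_i+2\dot e_i+\frac{a_{i-1}-a_i}{h}\Big).
$$
Let every follower have $\tau_i=0.3$ and $\hat\tau_i(0)=0.15$. With the estimates frozen, the transfer function from $a_{i-1}$ to $a_i$ is
$$
G(s)=\frac{s^2+1.44s+1.44}{1.44s^3+2.0368s^2+2.4768s+1.44}.
$$
It is stable, and its magnitude at $1$ rad/s exceeds $1.25$.

Start the platoon and its reference models at equilibrium, and let $a_0=A\sin t$. For a fixed horizon and fixed $N$, the standard and composite laws of [4] change the estimates by $O(A^2)$. As $A\to0$, the response divided by $A$ thus converges to the frozen linear response. Since the horizon is arbitrary, any constant in (6) must satisfy $\Gamma\ge1.25^N$. This exceeds $800$ for $N=30$.

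The powertrains simulated in [4] lie in the family (2) with $\mu=1$, $D=0$ and $\tau\in[0.05,0.3]$. For this family, Theorem 2 gives a constant independent of $N$ at every positive headway. At $h=0.72$, it still does so if the vehicles also have unknown gains in any compact set excluding zero and unknown delays of up to $0.7$ s. We report no simulation of (8)–(11).

## V. Conclusions

For compact families of linear time-invariant powertrains that are minimum phase apart from a dead time, the infimal headway for length-independent peak bounds is the largest dead time. Knowing the powertrains does not lower it. Above this value, gap and speed measurements suffice for string stability during learning and for regulation. They also give correct estimation when disturbances and noise are absent.

The result establishes what is achievable and does not provide a tuned controller. The constants come from compactness and may be very large, and we give no efficient algorithm for the estimator or the pulse amplitudes. The endpoint $h=D$ and the necessity of the logarithmic noise factor remain open. Actuator saturation, gear switching and non-minimum-phase powertrains are outside the present analysis.
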